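# A Square-Root Law for Distributed Safe Planning in Unknown Time-Varying Incompressible Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers collision avoidance for $n$ velocity-controlled robots in dimension $d\ge2$ that are carried by an unknown, time-varying, incompressible flow. The flow is Lipschitz in space and may be arbitrarily faster than the robots. We determine, up to a constant factor, the communication range needed when the physical parameters are fixed and $n$ grows. Suppose the initial spacing and the robots' speed exceed thresholds independent of $n$, the communication period is a suitable constant, and the workspace satisfies an isoperimetric condition. Then a memoryless algorithm with range $O(n^{1/(2d)})$ is safe for all time. In a bounded workspace with a flow fixed in advance, it also brings every robot to a sufficiently large goal region almost surely. Conversely, suppose the team starts at a fixed density in an obstacle-free region and measures the disturbance only along its trajectories. Then an adversarial flow defeats every algorithm with range $o(n^{1/(2d)})$, whatever the robots learn, remember or relay. If each robot can instead measure the flow exactly in a large enough fixed neighborhood of itself, a constant range suffices.

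## I. Introduction

Teams of drifters, balloons and small boats operate in currents that can be faster than their engines. Such a robot cannot stop or follow a prescribed route, so it has no obvious backup policy. The current is usually unknown, and each robot can talk to only part of its team. It is natural to ask whether a large team can be kept safe under these conditions, and how distributed its controller can be.

For a single robot, safety under unknown dynamics has been obtained by combining Gaussian process regression with reachability analysis [2] or predictive control [3]. For teams, there are barrier certificates [4], their variants with learned uncertainty [5], and planners with a team-wide risk budget [6]. Yuan and Zhu [1] couple online learning with prioritized planning in their dSLAP framework. Their robots learn a time-invariant disturbance from trajectory data and broadcast reachable sets to the team. Their safety guarantee requires every robot to start near a computed safe set, its probability bound deteriorates with $n$, and it does not include arrival. In their simulations, with winds up to the robots' own speed, the safe arrival rate falls as the team grows.

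Incompressibility is known to help a single weak swimmer. Burago, Ivanov and Novikov [7] show that it can reach any point in a bounded incompressible flow with small mean drift. Multi-agent planning in a moving medium is studied in [8]. Limits of local feedback are known for linear formations under noise [9], for pointwise controllers of continuum swarms [10], and for clock synchronization [11], [12]. To our knowledge, none of this work decides whether a dense team can avoid collisions in a strong unknown flow, or how much communication that takes.

**Contribution statement.** We answer both questions for time-varying incompressible Lipschitz flows. Robot size, speed, initial spacing, communication period and Lipschitz constant are held fixed.

- Range $O(n^{1/(2d)})$ suffices for all-time safety, under the conditions on spacing, speed, period and workspace in Theorem III.1. These conditions involve neither $n$ nor the speed of the flow. In a bounded workspace with a flow fixed in advance, all robots also reach sufficiently large goal regions almost surely.
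- Range $\Omega(n^{1/(2d)})$ is necessary against an adversarial flow, even without obstacles, if the robots start at a fixed density and learn from trajectory data (Theorem III.2).
- Under the conditions of Theorem III.1, constant range suffices when each robot observes the flow exactly in a large enough fixed neighborhood (Theorem III.3).

At a fixed density, a ball of radius $n^{1/(2d)}$ holds about $\sqrt n$ robots. Thus not knowing the flow raises the number of teammates that must be within range from a constant to order $\sqrt n$, in every dimension.

**Distinction statement.** The problem comes from [1]. Our robots have simpler dynamics and our disturbance is incompressible, but it may vary in time and be arbitrarily strong. Several ingredients of the proofs have earlier sources.

- Pushing cells through a volume-preserving map follows Lax [14], and comparing point sets with volume follows Laczkovich [15].
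- Bounding the load of every set in terms of its size is an idea from adversarial load balancing [13].
- We use a discrete form of the fact that a mean-zero $L^d$ function is the divergence of a bounded field; see [16].
- The arrival proof adapts the volume argument of [7].
- Hiding small differences in drift is a technique from clock synchronization [11].

The new steps are a localization of the balancing problem at the square-root scale, and a flow that turns hidden differences in drift into a net compression of the team.

*Notations.* The norm $\|\cdot\|$ is the maximum norm, and $\mathcal B(x,r)$ is its closed ball. Distances, lengths and Lipschitz constants refer to this norm. We write $\|\cdot\|_p$ for the $\ell^p$ norm, $t_+=\max(t,0)$, and $\sigma(A)=\sum_{c\in A}\sigma(c)$. The letter $C$ denotes constants independent of $n$ that may change from line to line.

## II. Problem Formulation

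*Mobile multi-robot system.* The robots $\mathcal V=\{1,\dots,n\}$ move in an open workspace $\mathcal X\subseteq\mathbb R^d$, $d\ge2$, according to

$$\dot x^{[i]}(t)=u^{[i]}(t)+g(t,x^{[i]}(t))+e^{[i]}(t),\qquad \|u^{[i]}(t)\|\le v. \tag{1}$$

Here $g$ is the unknown flow. The term $e^{[i]}$ is a small unknown residual, such as an actuation error, and may be zero.

**Assumption II.1.** The field $g:[0,\infty)\times\mathbb R^d\to\mathbb R^d$ is measurable and locally bounded, and:

**(A1)** *(Lipschitz continuity).* Each $g(t,\cdot)$ is $L$-Lipschitz.

**(A2)** *(Incompressibility).* Each $g(t,\cdot)$ is divergence free, and the flow maps of $g$ take $\mathcal X$ onto itself. ∎

Consequently the flow maps preserve volume. No bound on $\|g\|$ is given to the robots.

*Workspace.* Divide $\mathbb R^d$ into cubic cells of side $h$. Two cells are joined by an *edge* if they share a face. We take $\mathcal X$ to be the interior of the union of a set $\mathcal C$ of closed cells, and its complement is the obstacle region. A point on a cell boundary is allotted to one cell by a fixed rule. A cube $Q$ made of cells is identified with the cells of $\mathcal C$ that it contains.

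**Assumption II.2.** *(No bottlenecks).* There is $\gamma\in(0,1]$ with the following property. For each cube $Q$, let $Q^*$ be the set of cells of $\mathcal C$ inside the concentric cube that is $1/\gamma$ times as large. Every $A\subseteq Q^*$ is joined to $Q^*\setminus A$ by at least

$$\gamma\min\{|A\cap Q|,\ |Q\setminus A|\}^{1-1/d}$$

edges. ∎

In a full cubic grid, a set $A$ with at most half of the cells has at least $|A|^{1-1/d}$ boundary edges [17]. Hence the assumption holds with $\gamma=1/3$ when $\mathcal X$ is $\mathbb R^d$ or a cube.

*Motion planning.* The robots have radius $\zeta$. The team is *safe* at time $t$ if all pairwise distances exceed $2\zeta$ and all distances to the obstacle region exceed $\zeta$. Robot $i$ may have a goal region $\mathcal X_G^{[i]}$, and it is retrieved when it arrives there.

*Communication and learning.* A *protocol with range $R$ and period $\xi$* works as follows.

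- Each robot knows its index, the parameters and the workspace.
- It observes exactly its own position and the total disturbance acting on it.
- At each time $k\xi$, it receives everything that the robots within distance $R$ knew just before that time.
- Its input is any function of this information and of random coins. The input reacts with a positive delay, which may be arbitrarily small, so that trajectories are well defined.

Memory, computation and message size are unlimited. In particular, a protocol may relay messages and run any regression method on the data.

*Problem statement.* We seek the smallest range, as a function of $n$, for which some protocol keeps the team safe under every flow satisfying Assumption II.1.

## III. Distributed Safe Planning

Each iteration lasts $\xi$ and has three procedures. Balance spreads the robots fractionally over nearby cells. Round selects a target cell for each robot. Move plans paths to the targets as if there were no flow.

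We describe the procedures in units where $h=1$. Set

$$r_0=7^d,\qquad r=r_0+1,\qquad \alpha=\frac{\gamma}{4d^2}\,n^{-1/d},\qquad \ell=\lceil C_2\alpha^{-1/2}\rceil .$$

The constants $C_2=C_2(d,\gamma)\ge r+1$ and $\lambda=\lambda(d)\le1/4$ are fixed in Section IV. Ties are broken by fixed rules.

### A. Load balancing

An *assignment of radius $r$* consists of a probability vector $m_i=(m_{ic})_{c\in\mathcal C}$ for each robot $i$. The vector is supported on the set $\mathcal N_i$ of cells within graph distance $r$ of the robot's cell. The *load* of the assignment is $\sigma(c)=\sum_i m_{ic}$.

For a set $I$ of robots, let $m^I$ be the unique assignment of radius $r$ of these robots that minimizes

$$\frac12\sum_c\Big(\sum_{i\in I}m_{ic}\Big)^2+\frac\alpha2\sum_{i\in I}\|m_i\|_2^2, \tag{2}$$

and let $\sigma^I$ be its load. For $z\in\ell\mathbb Z^d$, define

$$I_z=\{i:\|x^{[i]}-z\|\le4\ell\},\qquad \chi_z(x)=\prod_{j=1}^d\big(1-|x_j-z_j|/\ell\big)_+ .$$

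The functions $\chi_z$ sum to one. Procedure Balance returns

$$\hat m_i=\sum_z\chi_z(x^{[i]})\,m_i^{I_z}. \tag{3}$$

### B. Prioritized rounding

In each occupied cell, the robot with the smallest index is *free*. It selects its target uniformly at random from $\mathcal N_i$.

The vectors $\hat m_i$ of the other robots in the cell are added. Each entry of the sum is rounded up or down so that the total is preserved. These robots are then given target cells in the resulting numbers.

### C. Inter-robot collision avoidance

The *color* of a robot consists of the coordinates of its cell modulo $2r+5$ and the rank of its index within that cell. The first half of the iteration is left for computation. In the second half, the colors move one after another while all other robots stand still in the plan.

On its turn, a robot selects a point of its target cell at distance at least $\lambda$ from the cell boundary and from every other robot. It travels to the center of its own cell, along a shortest path of cell centers, and then to the selected point. Wherever this route enters the cube of radius $\lambda/8$ around a standing robot, it follows the boundary of that cube instead. Denote the planned motion by $y^{[i]}$.

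**Algorithm 1** (robot $i$, iteration $k$).

1. Draw a random cell of $\mathcal N_i$, to be used if the robot is free.
2. Exchange indices, positions and drawn cells with the robots within distance $R$.
3. Run Balance, Round and Move for the robots on which $y^{[i]}$ depends.
4. Apply $u^{[i]}=\dot y^{[i]}$ during $[k\xi,(k+1)\xi)$.

### D. Performance guarantees

**Theorem III.1.** *(All-time safety and arrival).* There are constants $c_0\le1$ and $C_0$ depending only on $d$, and $C_1$ depending only on $d$ and $\gamma$, such that the following holds. Suppose Assumptions II.1 and II.2 hold, and

$$h\ge C_0\zeta,\qquad v\ge C_0Lh,\qquad \|e^{[i]}\|\le Lh,\qquad \xi=c_0/L,\qquad R\ge C_1h\,n^{1/(2d)} .$$

Suppose the robots start more than $h$ apart and at least $h/4$ from the obstacles.

(i) Algorithm 1 keeps the team safe for all $t\ge0$, for every outcome of its random choices.

(ii) Suppose also that $\mathcal X$ is bounded, $g$ is fixed in advance, and each goal region contains $\mathcal X\cap\mathcal B(x,C_0h)$ for some $x\in\mathcal X$. Then, with probability one, all robots arrive in finite time.

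**Theorem III.2.** *(Necessary range).* For each $d\ge2$, $K\ge1$ and $\varepsilon\in(0,1)$, there are $c>0$, $C$ and $n_0$ such that the following holds. Let $n\ge n_0$ and $D=K\zeta n^{1/d}$. Suppose $[-2D,3D]^d\subset\mathcal X$, the robots start in $[0,D]^d$, none is retrieved, and

$$v\le KL\zeta,\qquad \xi\le 1/L,\qquad \frac{R}{L\xi}\le c\,\zeta\,n^{1/(2d)} .$$

Then for every protocol there is a random flow, satisfying Assumption II.1, under which two robots collide by time $n^{1/d}/L$ with probability at least $1-\varepsilon$. Here $e^{[i]}=0$ and $\|g\|\le C(R/\xi+L\zeta)$.

The flow reacts to the robots' past and present positions, but it does not see their coins. In particular, every deterministic protocol has a collision under some fixed flow.

**Theorem III.3.** *(Locally known flow).* Suppose each robot also observes $g(t,\cdot)$ exactly within distance $C_0h$ of itself. Then the conclusions of Theorem III.1 hold for a protocol with range $R=C_0h$, under the remaining hypotheses of that theorem.

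For example, fix parameters satisfying Theorem III.1, take $\mathcal X=\mathbb R^d$, and start the robots on a cubic block of the lattice of spacing $2h$. By Theorems III.1 and III.2, the smallest range that guarantees safety is $\Theta(n^{1/(2d)})$.

### E. Discussion

*(Origin of the exponent).* Heuristically, at unit spacing, robots with range $R$ can resolve density differences of order $1/R$, and hence density gradients of order $1/R^2$. The flow can sustain smaller gradients. Across a team of diameter $D$ these add up to $D/R^2$, so safety requires $R$ of order $\sqrt D$.

*(Role of learning).* Theorem III.2 covers every method that learns from trajectory data, even with exact measurements. Its flow contains eddies of the size of a robot, whose only purpose is to give some robots a small extra velocity. If residuals with $\|e^{[i]}\|\le L\zeta/K$ are allowed, they can supply that velocity. The same proof then needs no eddies, and $g$ can be drawn in advance.

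*(Other robot dynamics).* Suppose that in still water a robot can track every path of speed at most $v$ with error at most $\varrho$, and that the flow only adds to the derivative of its position. Subtracting the still-water tracking error from the position gives a point obeying (1) with $\|e^{[i]}\|\le L\varrho$. Theorem III.1(i) then applies with $\zeta+\varrho$ in place of $\zeta$. The robot need not be able to stop.

*(Computational complexity).* In each iteration a robot hears from $O(\sqrt n)$ others. It solves a bounded number of strictly convex quadratic programs with $O(\sqrt n)$ variables.

*(Strength and weakness).* The safety guarantee is deterministic and allows the free robots to choose their targets by any rule. However, the constants are large, and positions and clocks are assumed exact. The bound on the arrival time implicit in the proof is exponential. The lower bound uses a time-varying flow that is faster than the relaying speed $R/\xi$, and it makes no claim about steady flows.

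## IV. Proof

The proofs are organized as follows.

1. Section IV-A introduces a bound on loads that survives any incompressible flow.
2. Section IV-B shows that the global minimizer of (2) satisfies this bound.
3. Section IV-C shows that the local solution (3) is close enough to the global one.
4. Section IV-D handles rounding and motion, and proves Theorems III.1 and III.3.
5. Section IV-E proves Theorem III.2.

In Sections IV-A to IV-D we keep $h=1$.

### A. Admissible loads

Set $F=2(2r+1)^{2d}+1$ and $\rho=4dF$. Define

$$\beta_j=\rho\,\big(2-\min\{1,(j/n)^{1/d}\}\big),\qquad S(j)=\beta_1+\dots+\beta_j .$$

A load $\sigma$ is *admissible* if $\sigma(A)\le S(|A|)$ for every finite $A\subseteq\mathcal C$. A configuration is *$r'$-spread* if it has an assignment of radius $r'$ with admissible load. Removing robots preserves this property.

An admissible load is at most $2\rho$ in each cell. So an $r_0$-spread configuration has at most $\bar n=2\rho(2r_0+1)^d$ robots in each cell.

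**Lemma IV.1.** Let $\Phi$ be a volume-preserving, 2-Lipschitz homeomorphism of $\mathcal X$. Let $(y^{[i]})$ be a 1-spread configuration of interior points of cells. Suppose $x^{[i]}$ is joined to $\Phi(y^{[i]})$ by a path in $\mathcal X$ of length at most 1.

(a) Suppose $c$ equals or neighbors the cell of $y^{[i]}$, and $\operatorname{vol}(\Phi(c)\cap c')>0$. Then $c'$ is within graph distance $r_0$ of the cell of $x^{[i]}$.

(b) The configuration $(x^{[i]})$ is $r_0$-spread.

**Proof:** Each interior point of $c$ is joined to $y^{[i]}$ by a segment in $\mathcal X$ of length at most 2. So a point of $c'$ is joined to $x^{[i]}$ by a path in $\mathcal X$ of length at most 5. At most $7^d$ closed cells meet this path. Since $\mathcal X$ is open, they all belong to $\mathcal C$, and they form a connected subgraph. This proves (a).

Take an assignment $m$ of radius 1 with admissible load $\sigma$, and set

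$$m'_{ic'}=\sum_c m_{ic}\operatorname{vol}(\Phi(c)\cap c'). \tag{4}$$

By (a), this is an assignment of radius $r_0$. Its load on a finite set $A$ is $\sum_c w_c\sigma(c)$, where $w_c=\operatorname{vol}(\Phi(c)\cap\bigcup A)$. These weights lie in $[0,1]$ and sum to $|A|$. The weighted sum is therefore at most the sum of the $|A|$ largest values of $\sigma$, which is at most $S(|A|)$. ∎

### B. The global minimizer

The optimality conditions for (2) give numbers $\nu_i^I$ such that

$$\alpha\,m^I_{ic}=(\nu^I_i-\sigma^I(c))_+,\qquad c\in\mathcal N_i . \tag{5}$$

Write $m$ and $\sigma$ for the minimizer and its load when $I$ contains all robots present. Since $m_{ic}\le1$, (5) implies

$$m_{ic}>0\ \Longrightarrow\ \sigma(c')\ge\sigma(c)-\alpha\quad\text{for all }c'\in\mathcal N_i. \tag{6}$$

**Lemma IV.2.** If the configuration is $r_0$-spread, then $\sigma$ is admissible.

**Proof:** List the loads as $\sigma_1\ge\sigma_2\ge\cdots$. Suppose $\sigma$ is not admissible, and choose $j\ge1$ to maximize $\sum_{l\le j}(\sigma_l-\beta_l)$. The maximum is positive, and $\sigma_j\ge\beta_j$.

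Let $A$ consist of the first $j$ cells. Let $A'=\{c:\sigma(c)\ge\sigma_j-\alpha\}$, and write $|A'|=j+q$. Loads in $A'$ are at least $\rho-1\ge2$, so $|A'|\le n/2$. Also $n\le|\mathcal C|$, since the robots start in distinct cells.

We first bound $q$. By maximality of $j$ and the mean value theorem,

$$0\ \ge\sum_{l=j+1}^{j+q}(\sigma_l-\beta_l)\ \ge\sum_{l=j+1}^{j+q}(\beta_j-\beta_l-\alpha)\ \ge\ \frac{\rho\,n^{-1/d}\,q^2}{2d\,|A'|^{1-1/d}}-q\alpha .$$

The choice of $\alpha$ gives $q\le\frac{\gamma}{2d}|A'|^{1-1/d}$.

Apply Assumption II.2 with a sufficiently large cube. At least $\gamma|A'|^{1-1/d}$ edges leave $A'$, so at least $q$ cells of $A'$ have a neighbor outside $A'$. The set $A''$ of the remaining cells of $A'$ thus has at most $j$ elements.

By (6), every robot that places mass in $A$ has $\mathcal N_i\subseteq A'$. Since $r=r_0+1$, all cells within graph distance $r_0$ of such a robot lie in $A''$. The configuration is $r_0$-spread, so there are at most $S(|A''|)\le S(j)$ such robots. Hence $\sigma(A)\le S(j)$, which contradicts the positivity of the maximum. ∎

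### C. Localization

A *transfer* is an antisymmetric function $f(c,c')$ on pairs of neighboring cells. Its divergence is $\operatorname{div}f(c)=\sum_{c'}f(c,c')$.

We use Gale's theorem [18] in the following form. Let $E$ be a function with zero sum on a finite graph. Suppose that, for every set $A$, $|E(A)|$ is at most $\kappa$ times the number of edges leaving $A$. Then $E=\operatorname{div}f$ for a transfer with $|f|\le\kappa$.

**Lemma IV.3.** Suppose the configuration is $r_0$-spread and $C_2$ is large enough. Then the load $\hat\sigma$ of (3) satisfies $\hat\sigma-\sigma=\operatorname{div}f$ for a transfer with $|f|\le1$.

**Proof:** Fix $z$. Put $s=\sigma^{I_z}-\sigma$, and put $\Delta_i=m_i^{I_z}-m_i$ for $i\in I_z$. Each $\mathcal N_i$ has bounded size, and each cell lies in a bounded number of these sets. In particular, $|s|\le C$ and $|\Delta_{ic}|\le1$. For cells with center in $\mathcal B(z,3\ell)$, we have $s(c)=\sum_{i\in I_z}\Delta_{ic}$.

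*Part (i): monotonicity.* For $i\in I_z$ and every nondecreasing function $\psi$,

$$\langle s,\Delta_i\rangle\le-\alpha\|\Delta_i\|_2^2,\qquad \langle\psi(s),\Delta_i\rangle\le0 . \tag{7}$$

The first inequality is the sum of the variational inequalities of the two minimizers with respect to the vector of robot $i$.

For the second, let $\nu$ be robot $i$'s multiplier in the local problem minus its multiplier in the global one. By (5), $\Delta_{ic}>0$ implies $s(c)<\nu$, and $\Delta_{ic}<0$ implies $s(c)>\nu$. Since $\sum_c\Delta_{ic}=0$, we get $\langle\psi(s),\Delta_i\rangle=\sum_c(\psi(s(c))-\psi(\nu))\Delta_{ic}\le0$.

*Part (ii): an interior estimate.* Let $p\in\{2,d\}$ and $\psi(t)=|t|^{p-2}t$. Let $\varphi:\mathbb R^d\to[0,1]$ be $(d/\ell)$-Lipschitz and supported in $\mathcal B(z,3\ell)$. Denote its values at robot $i$ and at the center of cell $c$ by $\varphi_i$ and $\varphi_c$. Then

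$$\sum_c\varphi_c^p|s(c)|^p-\sum_i\varphi_i^p\langle\psi(s),\Delta_i\rangle=\sum_{i,c}(\varphi_c^p-\varphi_i^p)\,\psi(s(c))\,\Delta_{ic}.$$

For $c\in\mathcal N_i$ we have $|\varphi_c^p-\varphi_i^p|\le C(\varphi_c^{p-1}/\ell+\ell^{-p})$. Apply Young's inequality to the contribution of the first term, and use $|s|\le C$ for the second. This gives

$$\frac12\sum_c\varphi_c^p|s(c)|^p-\sum_i\varphi_i^p\langle\psi(s),\Delta_i\rangle\le C\ell^{-p}\sum_{i\in I(\varphi)}\|\Delta_i\|_1, \tag{8}$$

where $I(\varphi)$ is the set of robots within distance $r+1$ of the support of $\varphi$. By (7), the second sum on the left is nonpositive.

First take $p=2$ and $\varphi=1$ on $\mathcal B(z,2\ell)$. There are $O(\ell^d)$ robots in $I_z$, so (7) and (8) give

$$\alpha\sum_{\|x^{[i]}-z\|\le2\ell}\|\Delta_i\|_2^2\le C\ell^{d-2}.$$

By the Cauchy–Schwarz inequality,

$$\sum_{\|x^{[i]}-z\|\le2\ell}\|\Delta_i\|_1\le\frac{C\ell^{d}}{\ell\sqrt\alpha}\le\frac{C\ell^d}{C_2}. \tag{9}$$

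Next take $p=d$ and $\varphi=\chi_z$. Then (8) and (9) give $\|\chi_zs\|_d^d\le C/C_2$.

*Part (iii): construction of the transfer.* Define $E_z(c)=\sum_i\chi_z(x^{[i]})\Delta_{ic}$. Then $\hat\sigma-\sigma=\sum_zE_z$. The function $E_z$ has zero sum and is supported in the cube $Q_z=\mathcal B(z,2\ell)$. Moreover,

$$|E_z(c)-\chi_z(c)s(c)|\le\frac C\ell\sum_{\|x^{[i]}-z\|\le2\ell}|\Delta_{ic}| .$$

Together with Part (ii), this yields $\|E_z\|_d^d\le C/C_2$.

For $A\subseteq Q_z^*$ we have $E_z(A)=E_z(A\cap Q_z)=-E_z(Q_z\setminus A)$. Hölder's inequality gives

$$|E_z(A)|\le\|E_z\|_d\,\min\{|A\cap Q_z|,\ |Q_z\setminus A|\}^{1-1/d}.$$

By Assumption II.2 and Gale's theorem, $E_z=\operatorname{div}f_z$ for a transfer on $Q_z^*$ with $|f_z|\le\|E_z\|_d/\gamma$. Each edge lies in a bounded number of the sets $Q_z^*$. None of the constants depends on $C_2$, so $|\sum_zf_z|\le1$ for large $C_2$. ∎

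### D. Proof of Theorems III.1 and III.3

**Lemma IV.4.** Let $\hat m$ be an assignment of radius $r$. Suppose its load differs from an admissible load $\sigma$ by the divergence of a transfer bounded by 1. After Round, every configuration with the robots in their target cells is 1-spread, whatever the free robots choose.

**Proof:** Consider the robots of one cell $c_0$. Subtract the sum of their vectors $\hat m_i$ from their target counts. The difference has zero sum, has entries bounded by 2, and is supported within graph distance $r$ of $c_0$. Route each entry along a shortest path to $c_0$.

Over all cells $c_0$, each edge carries at most $2(2r+1)^{2d}$. Hence the number $N(c)$ of robots with target $c$ satisfies $N-\sigma=\operatorname{div}f$ with $|f|\le F$.

Call $c$ *rich* if $N(c)\ge2dF$. Let each rich cell assign mass $f(c,c')_+$ to each neighbor $c'$, taken in equal shares from its robots. All other mass stays in place. This defines an assignment of radius 1.

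Its load is at most $N(c)-\operatorname{div}f(c)=\sigma(c)$ at a rich cell, and at most $4dF=\rho$ at any other cell. So a set with $j$ rich cells and $q$ others has load at most $S(j)+q\rho\le S(j+q)$. ∎

We now choose $\lambda\le1/4$ so that $(1-2\lambda)^d>2\bar n(2\lambda)^d$. A configuration is *$\delta$-clear* if all pairwise distances and all distances to the obstacles are at least $\delta$.

**Lemma IV.5.** Suppose the configuration is $r_0$-spread and $\lambda/2$-clear, and the targets are as in Lemma IV.4. Then Move is well defined. Its plan is $\lambda/8$-clear throughout and $\lambda$-clear at the end, and its speeds are at most $C_3/\xi$. Each robot's plan depends only on the indices, positions and targets of robots within distance $C_3$. The constant $C_3$ depends only on $d$.

**Proof:** A cell contains at most $\bar n$ starting points and at most $\bar n$ targets. By the choice of $\lambda$ and a comparison of volumes, the required point in the target cell always exists. It follows that the standing robots remain $\lambda/2$-clear and that the final configuration is $\lambda$-clear.

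When a point moves straight toward the center of its cell, the open cube of radius $\lambda/2$ around it meets no new cell. So the polygonal routes stay at least $\lambda/2$ from the obstacles.

The cubes of radius $\lambda/8$ around the standing robots are disjoint, and they do not contain the endpoints of the route. Their boundaries are connected because $d\ge2$. Each boundary is at least $3\lambda/8$ from the obstacles and from the other standing robots. The detours therefore keep the required clearance.

Each route stays within $r+1$ cells of its start in every coordinate, so robots of the same color do not interact. The number of colors and the length of each route are bounded in terms of $d$. This bounds the speeds. Each turn depends only on the outcomes of earlier turns within a bounded distance, which proves the last claim. ∎

**Proof of Theorem III.1(i):** We show by induction that the configuration at each time $k\xi$ is $r_0$-spread and $\lambda/2$-clear. This holds initially, since the robots occupy distinct cells.

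Suppose it holds at the start of an iteration, and measure time from there. Lemmas IV.2 to IV.5 give a plan $(y^{[i]})$ whose final configuration is 1-spread. Robot $i$ can compute $y^{[i]}$ from the messages of robots within distance $5\ell+C\le C_1n^{1/(2d)}$.

Let $\Phi_t$ be the flow map of $g$. The planned displacement is at most $C_3$, and $\|e^{[i]}\|\le L$. Gronwall's inequality gives

$$\|x^{[i]}(t)-\Phi_t(x^{[i]}(0))-(y^{[i]}(t)-y^{[i]}(0))\|\le(C_3+1)(e^{Lt}-1),$$

$$\|\Phi_t(y)-\Phi_t(y')-(y-y')\|\le(e^{Lt}-1)\|y-y'\| .$$

Choose $c_0$ so that $(2C_3+1)(e^{c_0}-1)\le\lambda/100$. Since $y^{[i]}(0)=x^{[i]}(0)$, we obtain

$$\|x^{[i]}(t)-\Phi_t(y^{[i]}(t))\|\le\lambda/100,\qquad 0\le t\le\xi . \tag{10}$$

The map $\Phi_t$ preserves $\mathcal X$ and changes distances by at most one percent. Hence the actual configuration is $\lambda/10$-clear throughout the iteration and $\lambda/2$-clear at its end.

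If $C_0\ge30/\lambda$, this implies safety. If also $C_0\ge C_3/c_0$, the inputs satisfy $\|u^{[i]}\|\le v$. Finally, the segment from $x^{[i]}(\xi)$ to $\Phi_\xi(y^{[i]}(\xi))$ lies in $\mathcal X$ by (10). Lemma IV.1(b) completes the induction. ∎

**Proof of Theorem III.1(ii):** The remaining robot with the smallest index is always free, so it suffices to show that this robot arrives almost surely. For $C_0\ge r+1$, its goal region contains the part of $\mathcal X$ in all cells within graph distance $r_0$ of some cell $c^*$.

Consider a block of $P=|\mathcal C|$ iterations with flow maps $\Phi^1,\dots,\Phi^P$. Put $H_{P+1}=\{c^*\}$. Going backward, let $G_k$ be the set of cells whose image under $\Phi^k$ meets $\bigcup H_{k+1}$ in positive volume. Let $H_k$ consist of $G_k$ and its neighbors.

Volume preservation gives $|G_k|\ge|H_{k+1}|$. The cell graph is connected by Assumption II.2, so $|H_k|>|G_k|$ unless $G_k=\mathcal C$. Therefore $H_1=\mathcal C$.

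Suppose the robot starts iteration $k$ within graph distance $r_0$ of $H_k$. Then $\mathcal N_i$ contains a cell of $G_k$. If the robot draws that cell, Lemma IV.1(a) places it within distance $r_0$ of $H_{k+1}$ at the end of the iteration.

Thus, given any past, the robot arrives during the block with probability at least $(2r+1)^{-dP}$. Repeating over successive blocks proves the claim. ∎

**Proof of Theorem III.3:** Each robot stores its own vector of an assignment of radius $r_0$ with admissible load. Initially this is the unit mass on its cell. The robots exchange these vectors and use them as $\hat m$, omitting Balance.

Lemma IV.4 applies with $\sigma$ equal to the load of $\hat m$. The transfer in its proof now comes from rounding alone. So each robot can compute its vector of the new radius-1 assignment from information within a bounded distance.

The cells supporting this vector, carried by the flow, stay within a bounded distance of the robot during the iteration. For large $C_0$, the robot therefore observes enough of $g$ to evaluate (4), which gives its next stored vector. The rest of the proof of Theorem III.1 is unchanged. ∎

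### E. Proof of Theorem III.2

The flow repeats a cycle with two phases. The first phase displaces alternate stripes of robots in a way that they cannot distinguish from a uniform current. The second phase applies a shear matched to the stripes. Each cycle moves the team's center of mass to the right, faster than the robots can move it back, while the right edge of the team hardly moves.

*E.1) Construction*

Use units in which $\zeta=L=1$. We may take $v=K$. Let $\mathbf e_2$ be the second coordinate vector.

For a function $\Psi$, the field $\nabla^\perp\Psi=(\partial_2\Psi,-\partial_1\Psi,0,\dots,0)$ is divergence free. Taking $\Psi$ to be $-x_1$ times a cutoff gives a smooth divergence-free field $\omega$ that is supported in $(-1,1)^d$ and equals $\mathbf e_2$ near the origin. Fix $\eta\in(0,1/K]$ such that $\eta\omega$ is $\frac12$-Lipschitz. Set

$$\theta=2^{-d-2}K^{-d},\qquad T=\Big(\frac{288v}{\theta\eta\varepsilon}\Big)^2,\qquad \Lambda=\frac{2RT}\xi+4vT,\qquad M=\frac{64v\Lambda}\eta .$$

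The numbers $\theta,\eta,v,T$ do not depend on $n$. For small $c$ and large $n_0$, the hypothesis on $R$ therefore gives

$$M^2\le\theta D. \tag{11}$$

This is the only place where that hypothesis is used.

Let $a:\mathbb R\to[0,1]$ be smooth, supported in $[0,D]$ and equal to 1 on $[\theta D,(1-\theta)D]$, with $|a'|\le2/(\theta D)$ and $|a''|\le C/(\theta D)^2$. Let $b$ be a triangle wave with mean zero, period $2M$ and slopes $\pm\frac12$. Let $B$ be its primitive with mean zero. Then

$$|b|\le M/4,\qquad |B|\le M^2/16,\qquad |a'|\le2/M^2 . \tag{12}$$

We first prescribe the disturbance felt by each robot, and let the protocol run on even if robots collide. Put $N_0=\lceil4v/\eta\rceil$. In each cycle, independently draw $J$ uniformly from $\{0,\dots,N_0-1\}$ and $s$ uniformly from $[0,2M)$.

- **Phase 1** lasts $T$. Robot $i$ is *marked* if $b'(x_2^{[i]}-s)>0$ at the start of the phase. Marked robots feel $\eta(J+1)\mathbf e_2$, and the others feel $\eta J\mathbf e_2$.
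- **Phase 2** lasts $\sqrt T$. All robots feel the field $\nabla^\perp\big[a(x_1)B(x_2-s-\eta JT)\big]$.

We run $N=\lfloor\theta D/(2vT)\rfloor\ge\theta D/(4vT)$ cycles. They take time at most $\theta D/v\le n^{1/d}$.

The first component of the disturbance vanishes for $x_1\notin[0,D]$. The second is at most $5v$ in Phase 1, and at most $1/8$ in absolute value in Phase 2. Hence, at all times,

$$x_1^{[i]}\in[-\theta D,(1+\theta)D],\qquad x_j^{[i]}\in[-D/2,3D/2]\quad(j\ge2). \tag{13}$$

**Lemma IV.6.** For large $n_0$, the prescribed disturbances are produced, up to the first collision, by a flow satisfying Assumption II.1 with $\|g\|\le CM$.

**Proof:** Multiply the functions $-\eta Jx_1$ and $a(x_1)B(x_2-s-\eta JT)$ by a cutoff of scale $D$ that equals 1 on $[-D,2D]^d$ and is supported in $(-2D,3D)^d$. Applying $\nabla^\perp$ gives a background field for each phase.

By (11) and (12), the Lipschitz constants of these fields are $o(1)$ and $\frac12+o(1)$ as $n\to\infty$. Their speeds are at most $CM$. By (13), the cutoff does not affect the robots.

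In Phase 1, add $\eta\,\omega(x-x^{[i]}(t))$ for each marked robot. Before the first collision these fields have disjoint supports, so the total field is 1-Lipschitz and takes the prescribed values at the robots. After the first collision, set $g=0$. The field is compactly supported in $\mathcal X$, so its flow preserves $\mathcal X$. ∎

*E.2) The drift in one cycle*

Fix all the robots' coins and the history before a cycle, and measure time from its start. Let $q_i(j)$ be the change of $x_2^{[i]}$ during Phase 1 in the *uniform run* in which every robot feels $\eta j\mathbf e_2$. Then $|q_i(j)-\eta jT|\le vT$.

**Lemma IV.7.** Suppose $x_2^{[i]}(0)-s$ is more than $\Lambda$ from every corner of $b$. Then the change of $x_2^{[i]}$ in Phase 1 is $q_i(J+1)$ if robot $i$ is marked, and $q_i(J)$ otherwise.

**Proof:** Compare the actual run with the uniform run that gives robot $i$ the same disturbance. Call a robot a *source* if its disturbance differs between the two runs. Every source starts more than $\Lambda$ from robot $i$.

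Work in the frame moving with velocity $\eta J\mathbf e_2$. In both runs, all speeds in this frame are at most $2v$.

The information of a robot that is not a source can first differ between the runs only at an exchange. At that moment its position is the same in both runs. In at least one run, it is within $R$ of a robot whose information already differs.

By induction, after $k$ exchanges and at time $t$, every robot whose information differs lies within $2vt+kR$ of a source's starting point, in both runs. Phase 1 contains at most $T/\xi+1\le2T/\xi$ exchanges, and robot $i$ moves by at most $2vT$. By the definition of $\Lambda$, its information is the same in both runs throughout the phase. ∎

**Lemma IV.8.** The expected increase of $x_1^{[i]}$ over the cycle is at least

$$\tfrac1{12}\,a(x_1^{[i]}(0))\,\eta T^{3/2}-4vT .$$

**Proof:** Put

$$Y=b(x_2^{[i]}(T)-s-\eta JT)-b(x_2^{[i]}(0)-s).$$

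The two arguments differ by at most $2vT\le\Lambda$, so $|Y|\le vT$. Under the hypothesis of Lemma IV.7, $b$ is affine between them. In that case

$$Y=\begin{cases}\ \ \frac12\big(q_i(J+1)-\eta JT\big)&\text{if robot } i \text{ is marked},\\[2pt] -\frac12\big(q_i(J)-\eta JT\big)&\text{otherwise}.\end{cases}$$

Each of these two cases has probability $\frac12-\Lambda/M$, independently of $J$. Averaging over $J$ gives a telescoping sum:

$$\mathbb E\big[q_i(J+1)-q_i(J)\big]=\frac{q_i(N_0)-q_i(0)}{N_0}\ge\eta T-\frac{2vT}{N_0}\ge\frac{\eta T}2 .$$

Since $\Lambda/M=\eta/(64v)\le1/64$, we obtain

$$\mathbb EY\ge\frac{31}{64}\cdot\frac{\eta T}4-\frac{2\Lambda}M\,vT\ge\frac{\eta T}{12}.$$

During Phase 2, the first component of the disturbance on robot $i$ is

$$Z(t)=a(x_1^{[i]}(t))\,b(x_2^{[i]}(t)-s-\eta JT).$$

The wave $b$ has mean zero, so $\mathbb E\,b(x_2^{[i]}(0)-s)=0$. In Phase 1, $x_1^{[i]}$ changes by at most $vT$. By (12), replacing $a(x_1^{[i]}(T))$ by $a(x_1^{[i]}(0))$ therefore changes $Z(T)$ by at most $vT/(2M)\le1$. Hence

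$$\mathbb EZ(T)\ge\tfrac1{12}\,a(x_1^{[i]}(0))\,\eta T-1 .$$

Using (12) again, throughout Phase 2 we have

$$|\dot Z|\le\frac2{M^2}\Big(\frac M4+v\Big)\frac M4+\frac12\Big(v+\frac18\Big)\le v .$$

The expected increase of $x_1^{[i]}$ is thus at least

$$\sqrt T\,\mathbb EZ(T)-\tfrac12vT-v(T+\sqrt T).$$

Since $v,T\ge1$, the lemma follows. ∎

*E.3) Proof of Theorem III.2*

By (13), the robots with $a(x_1^{[i]})<1$ lie in two slabs of dimensions $2\theta D\times(2D)^{d-1}$. If no collision has occurred, the cubes of side 2 around the robots are disjoint. The number of robots in the slabs is then at most

$$2(\theta D+1)(D+1)^{d-1}\le2^{d+1}\theta D^d=n/2 .$$

Let $\pi$ be the probability that no collision occurs during the $N$ cycles. At the start of each cycle, the team average of $a(x_1^{[i]})$ therefore has expectation at least $\pi/2$.

By (13), the team average of $x_1^{[i]}$ increases by at most $2D$ in total. Summing Lemma IV.8 over the robots and the cycles gives

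$$N\Big(\frac{\pi\eta T^{3/2}}{24}-4vT\Big)\le2D .$$

Since $N\ge\theta D/(4vT)$, we conclude that

$$\pi\le\frac{288v}{\theta\eta\sqrt T}=\varepsilon .$$

By Lemma IV.6, the first collision occurs under a flow satisfying Assumption II.1 with $\|g\|\le CM\le C(R/\xi+1)$. For a deterministic protocol, any colliding outcome of the draws determines a fixed flow. ∎

## V. Conclusion and Future Work

We have studied velocity-controlled robots at a fixed density in an unknown, time-varying, incompressible Lipschitz flow. Under the conditions of Theorem III.1, they can remain safe forever however fast the flow is, with a communication range of order $n^{1/(2d)}$. No protocol that learns from trajectory data can improve this order in the worst case, whereas exact local knowledge of the flow reduces the range to a constant.

Three questions remain open: the range needed for steady flows, the range needed when the flow is slower than relayed messages, and whether arrival at a fixed density can be guaranteed in polynomial expected time.
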